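# Optimal Sample Complexity of Exploration with Linear Function Approximation

Claude

*Autonomous unpublished manuscript*

**Abstract.** An agent follows one infinite trajectory of a discounted Markov decision process (MDP), without resets. We count the steps at which its policy is more than $\epsilon$ from optimal. Let $H=1/(1-\gamma)$. For linear MDPs of dimension $d$, we give a polynomial-time model-free algorithm for which this count is $\tilde O(d^2H^3/\epsilon^2+d^3H^3(d+H^2)/\epsilon)$, with high probability and for all $\epsilon$ at once. For linear mixture MDPs we obtain $\tilde O(d^2H^3/\epsilon^2)$ for all $\epsilon\le1$, improving on the previous $\tilde O((d^2H^4+H^6)/\epsilon^2)$. We prove a lower bound of $\Omega(d^2H^3/\epsilon^2)$ in both models, so the leading term is optimal up to logarithmic factors.

## 1 Introduction

The *sample complexity of exploration* [11, 16] is the number of time steps at which a learning agent is not $\epsilon$-optimal from its current state. It needs no simulator, resets or mixing assumption. For tabular MDPs with $S$ states and $A$ actions, Lattimore and Hutter [12] proved the lower bound $\Omega(SAH^3/\epsilon^2)$. Zhang, Zhou and Ji [18] matched it for small $\epsilon$ with a model-free algorithm. They bound the sample complexity by a sum of clipped Bellman errors, the *clipped pseudo-regret*, and keep this sum small with two types of update stages.

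In this work we study the criterion under linear function approximation, where the state space may be infinite. The optimal *regret* is known here, both for episodic linear MDPs [2, 8] and for discounted linear mixture MDPs [20]. However, an algorithm with $\sqrt T$ regret may make large mistakes infinitely often [6]. It is also not enough to stop learning and keep a good policy, because a new feature direction can first appear arbitrarily late in the trajectory.

The known bounds on the number of mistakes leave polynomial gaps. For discounted linear mixture MDPs, Chen, He and Gu [5] proved $\tilde O((d^2H^4+H^6)/\epsilon^2)$. For linear MDPs, He, Zhou and Gu [9] proved $\tilde O(d^3H^5/\epsilon^2)$ in the episodic setting, where the agent is reset every $H$ steps and mistakes are counted per episode. Both results are *uniform-PAC*, meaning that one run satisfies the bound for every $\epsilon$. For linear MDPs without resets, we know of no earlier bound of order $\epsilon^{-2}$.

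### 1.1 Our Results

Let $p\in(0,1)$ be the failure probability and put $\iota=\ln(2dH^2/(p\epsilon))$. Section 2 recalls the two customary definitions of the sample complexity. All three theorems hold for both.

**Theorem 1.** *In any linear MDP, with probability at least $1-p$ and simultaneously for all $\epsilon\in(0,H]$, the $\epsilon$-sample complexity of the algorithm LSVI-MultiStage is*
$$O\left(\frac{d^2H^3\iota^3}{\epsilon^2}+\frac{d^3H^3(d+H^2)\iota^7}{\epsilon}\right).$$
*The first $T$ steps take time $T\,|\mathcal A|\cdot\mathrm{poly}(d,H,\ln(T/p))$.*

If one accuracy $\epsilon$ is fixed in advance, a truncated version meets the same bound with memory and time per step that stay bounded forever, by a polynomial in $d,H,|\mathcal A|,1/\epsilon,\ln(1/p)$.

**Theorem 2.** *There is an algorithm such that in any linear mixture MDP, with probability at least $1-p$ and simultaneously for all $\epsilon\in(0,1]$, the $\epsilon$-sample complexity is $O(d^2H^3\iota^3/\epsilon^2)$.*

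**Theorem 3.** *There is an absolute constant $c>0$ such that the following holds for $d\ge4$ and $\epsilon\le cH$. For every algorithm there is an MDP, both linear and linear mixture in dimension $d$, on which the $\epsilon$-sample complexity is at least $c\,d^2H^3/\epsilon^2$ with probability at least $c$.*

The optimal sample complexity is therefore $\tilde\Theta(d^2H^3/\epsilon^2)$. This holds for $\epsilon\le c$ in linear mixture MDPs and for $\epsilon\le c/(d(d+H^2))$ in linear MDPs. We do not know whether the second term of Theorem 1 is necessary. The lower bound uses $2^{d-2}$ actions, and Theorem 2 assumes exact optimistic planning.

We take from [18] the reduction to clipped pseudo-regret, and the idea that convergence of the values limits how stale an update can be. To use these with function approximation we add three ingredients:

- a clipping threshold that depends on the variance;
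- a bound on the number of updates that is independent of the complexity of the value function class;
- a way to combine infinitely many updates while keeping that class small.

### 1.2 Additional Related Works

Linear MDPs are defined as in [10], and linear mixture MDPs as in [21]. Earlier mistake bounds with generalization go through KWIK regression [13]. Uniform-PAC learning was introduced in [6] and extended to episodic model classes of bounded eluder dimension in [17]; see [15] for a survey. Regret for discounted linear MDPs with geometric resets is studied in [14].

We borrow several standard tools. Separate data sets for separate accuracy levels appear in [3, 9], and determinant doubling in [1]. Regression weighted by variance and by uncertainty is from [19, 20]. Monotone upper and lower value functions, with the noise split into a part due to $V^*$ and a small remainder, are from [2, 8]. The total variance bound goes back to [4, 12]. Our lower bound uses the two-state family of [21].

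## 2 Preliminaries

A discounted MDP has a measurable state space $\mathcal S$, a finite action set $\mathcal A$, an unknown kernel $P$, a known reward $r:\mathcal S\times\mathcal A\to[0,1]$ and a discount factor $\gamma\in[1/2,1)$. We write $V^\pi,V^*,Q^*$ for the usual value functions, which lie in $[0,H]$.

At step $t$ the agent holds a deterministic stationary policy $\pi_t$, plays $a_t=\pi_t(s_t)$ and observes $s_{t+1}\sim P_{s_t,a_t}$. Let $\mathcal F_t$ be the history up to the choice of $a_t$, and let $\mathbb E_t$ be expectation given $\mathcal F_t$. The mean and variance of $f$ under $P_{s_t,a_t}$ are $P_tf$ and $\mathbb V_t(f)$. Put $v_t=\mathbb V_t(V^*)$.

**Definition 1 (sample complexity).** The $\epsilon$-sample complexity is $\sum_{t\ge1}\mathbb I[\Delta_t>\epsilon]$ as in [18], or $\sum_{t\ge1}\mathbb I[\Delta_t'>\epsilon]$ as in [11, 16], where
$$\Delta_t=V^*(s_t)-V^{\pi_t}(s_t),\qquad \Delta_t'=V^*(s_t)-\mathbb E_t\sum_{i\ge0}\gamma^ir(s_{t+i},a_{t+i}).$$

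**Definition 2 (linear MDP).** A map $\phi:\mathcal S\times\mathcal A\to\mathbb R^d$ with $\|\phi\|\le1$ is known. There is an unknown linear map $f\mapsto w_f$ on bounded measurable functions with $P_{s,a}f=\phi(s,a)^\top w_f$ and $\|w_f\|\le\sqrt d\,\|f\|_\infty$.

**Definition 3 (linear mixture MDP).** Vectors $\phi_f(s,a)\in\mathbb R^d$, linear in $f$ and with $\|\phi_f\|\le\|f\|_\infty$, are known. There is an unknown $\theta^*$ with $P_{s,a}f=\phi_f(s,a)^\top\theta^*$ and $\|\theta^*\|\le\sqrt d$.

We write $\phi_t=\phi(s_t,a_t)$, $\|z\|_A^2=z^\top Az$ and $(x)_+=\max\{x,0\}$. The truncation of $x$ to $[0,b]$ is $[x]_b$.

## 3 Technical Overview

The algorithm maintains $\underline Q\le Q^*\le\overline Q$ and is greedy for $\overline Q$. Each update intersects this interval with one obtained by ridge regression.

**Clipping at a Variance-Dependent Threshold.** The loss of a greedy policy is at most the discounted sum of its Bellman errors. As observed in [18], errors below about $\epsilon/H$ can be discarded. We discard errors below about $\epsilon(v_t+H)/H^2$, which is allowed because the discounted sum of the variances is $O(H^2)$ under every policy. A bonus that survives this clipping is at most about $dH^2/\epsilon$ times the leverage of its sample. Leverages sum to $\tilde O(d)$, and the reduction costs a factor $H/\epsilon$. The product is $d^2H^3/\epsilon^2$.

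**Two Types of Stages.** The Bellman error also contains the change of the value function since the last regression. Repeating the regression removes it, but least-squares value iteration is not a contraction, and every repetition enlarges the function class. We therefore use two types of stages. A type-II stage ends when the determinant of the design matrix doubles. A type-I stage ends when the regression coefficients have moved by a few confidence radii.

The values are monotone, so the number of type-I stages is bounded by the weighted squared value errors at the stored samples. This looks circular: more updates mean a larger class, a longer warm-up, larger errors and then more updates. The weights resolve this. The warm-up cost is linear in a complexity parameter $\Gamma$, and warm-up samples are down-weighted by the same $\Gamma$, so it cancels.

**Infinitely Many Updates in a Small Class.** A uniform-PAC algorithm never stops updating. The plain minimum of its upper bounds would have unbounded complexity, and the confidence radii would grow with time. We group the updates into levels and combine them so that all levels above $L$ together affect $\overline Q$ by at most $2^{-L}$. All value functions that can ever arise then lie in one class, whose metric entropy is polylogarithmic in the resolution.

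## 4 The LSVI-MultiStage Algorithm

For each level $\ell=1,2,\dots$ set
$$\epsilon_\ell=2^{-\ell},\quad \iota_\ell=\ell+\log_2\frac{c_0dH}{p},\quad \beta_\ell=c_1\sqrt{d\iota_\ell},$$
$$K_\ell=\lceil c_2dH^2\iota_\ell^3\rceil,\quad \Gamma_\ell=c_2d(d+H^2)\iota_\ell^4 .$$
The absolute constant $c_1\ge2$ is fixed in Appendix B.2, then $c_2\ge4$ in Lemma 8, and finally $c_0=\max\{c_1,c_2,5\}$. Let $q=1/(4H)$.

**The statistics.** Level $\ell$ keeps a set $\mathcal D_\ell$ of stored steps with weights $\sigma_{\ell,i}$. They define
$$\Lambda_\ell=H^{-2}I+\sum_{i\in\mathcal D_\ell}\frac{\phi_i\phi_i^\top}{\sigma_{\ell,i}^2},\qquad \hat w_\ell(f)=\Lambda_\ell^{-1}\sum_{i\in\mathcal D_\ell}\frac{\phi_i\,f(s_{i+1})}{\sigma_{\ell,i}^2}.$$
It also keeps a list of triples, initially containing only $(0,0,H^{-2}I)$. Its last triple is denoted $(\overline w_\ell,\underline w_\ell,\Sigma_\ell)$.

**The value functions.** A triple $(\overline w,\underline w,\Sigma)$ of level $\ell$ defines an upper and a lower function,
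$$\big[r+\gamma(\phi^\top\overline w+\beta_\ell\|\phi\|_{\Sigma^{-1}})\big]_H\quad\text{and}\quad\big[r+\gamma(\phi^\top\underline w-\beta_\ell\|\phi\|_{\Sigma^{-1}})\big]_H .$$
Let $\overline Q^{\,\ell}$ be the minimum of all upper functions of levels at most $\ell$. Let $\underline Q^{\ell}$ be the maximum of the corresponding lower functions. Set
$$\overline Q=\sup_{\ell\ge1}\big(\overline Q^{\,\ell}-\epsilon_\ell\big),\qquad \underline Q=\inf_{\ell\ge1}\big(\underline Q^{\ell}+\epsilon_\ell\big),\tag{1}$$
and put $\overline V=\max_a\overline Q$, $\underline V=\max_a\underline Q$ and $W=\overline V-\underline V$.

Both functions in (1) lie in $[0,H]$. Over time $\overline Q$ can only decrease and $\underline Q$ can only increase. Since $\overline Q^{\,\ell}$ is non-increasing in $\ell$, for every $L$ we have
$$0\le\overline Q-\max_{\ell\le L}\big(\overline Q^{\,\ell}-\epsilon_\ell\big)\le\epsilon_L,\tag{2}$$
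and symmetrically for $\underline Q$.

Definition 2 with $f=1$ gives $\|\phi\|\ge d^{-1/2}$. The initial triples therefore define the constants $H$ and $0$, and (1) is a finite computation.

**The weights.** At step $t$, before observing $s_{t+1}$, level $\ell$ computes $u_{\ell,t}=\beta_\ell\|\phi_t\|_{\Lambda_\ell^{-1}}$. With $\hat Pf=\phi_t^\top\hat w_\ell(f)$, it sets
$$\hat v=\big[\hat P(\overline V^2)-([\hat P\overline V]_H)^2\big]_{H^2},\qquad \sigma_{\ell,t}^2=H+\hat v+\Gamma_\ell H\big([\hat PW+2u_{\ell,t}]_H+u_{\ell,t}\big).\tag{3}$$

**Algorithm 1 (LSVI-MultiStage).** For $t=1,2,\dots$:

1. Let $\pi_t$ be greedy for $\overline Q$, with a fixed rule for ties. Play $\pi_t(s_t)$ and observe $s_{t+1}$.
2. For each $\ell\le\log_2t$ with $8u_{\ell,t}>\epsilon_\ell$, add $t$ to $\mathcal D_\ell$ with weight (3).
3. Draw an independent $\chi_t\sim\mathrm{Bernoulli}(q)$. If $\chi_t=0$, go to the next time step.
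4. *(Type-II updates.)* For each $\ell$ with $\det\Lambda_\ell>2\det\Sigma_\ell$, append $(\hat w_\ell(\overline V),\hat w_\ell(\underline V),\Lambda_\ell)$ to level $\ell$.
5. *(Type-I updates.)* While some level $\ell$ has made fewer than $K_\ell$ type-I updates and satisfies
$$\max\big\{\|\hat w_\ell(\overline V)-\overline w_\ell\|_{\Sigma_\ell},\ \|\hat w_\ell(\underline V)-\underline w_\ell\|_{\Sigma_\ell}\big\}>3\beta_\ell,\tag{4}$$
append $(\hat w_\ell(\overline V),\hat w_\ell(\underline V),\Sigma_\ell)$ to level $\ell$.

The functions (1) change as soon as a triple is appended. The coin in line 3 makes it likely that the policy stays fixed for about $H$ steps, starting from any time.

## 5 Analysis of Sample Complexity

A subscript $t$ denotes a value at the start of step $t$. Until Section 5.3, the constants in $O(\cdot)$ do not depend on $c_0$ or $c_2$. Define the leverage of a stored sample by $\kappa_{\ell,t}=u_{\ell,t}^2/(\beta_\ell^2\sigma_{\ell,t}^2)$. The next two statements are proved in Appendix B.

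**Lemma 4.** *On every run $|\mathcal D_\ell|\le n_\ell$, where $n_\ell$ is polynomial in $d,H,2^\ell,\iota_\ell$ and $\ln n_\ell=O(\iota_\ell)$. Both $\sum_{t\in\mathcal D_\ell}\kappa_{\ell,t}$ and the number of type-II updates of level $\ell$ are $O(d\iota_\ell)$.*

**Proposition 5.** *There is an event $E_1$ of probability at least $1-p/5$ on which the following hold at every moment of the run. First, $\underline Q\le Q^*\le\overline Q$. Second, for all $\ell$,*
$$\|\hat w_\ell(f)-w_f\|_{\Lambda_\ell}\le\beta_\ell\qquad\text{for }f\in\{\overline V,\ \underline V,\ \overline V^2/(2H)\}.\tag{5}$$
*Third, every stored weight satisfies*
$$\max\{v_t,\ H(1+\Gamma_\ell P_tW_t)\}\le\sigma_{\ell,t}^2\le H+v_t+2\Gamma_\ell HP_tW_t+6\Gamma_\ell Hu_{\ell,t}.\tag{6}$$

### 5.1 From Clipped Pseudo-Regret to the Number of Mistakes

Define the pseudo-regret at a state $s$, with $a=\pi_t(s)$, by
$$\rho_t(s)=\big(\overline Q_t(s,a)-r(s,a)-\gamma P_{s,a}\overline V_t\big)_++\big(r(s,a)+\gamma P_{s,a}\underline V_t-\underline Q_t(s,a)\big)_+ .$$
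Let $G_t$ be the fixed point of the monotone contraction $G\mapsto\min\{H,\rho_t+\gamma P_{\pi_t}G\}$, and let $g_t=G_t(s_t)$. Each of $W_t$ and $\overline V_t-V^{\pi_t}$ is at most its own image under this map. Hence
$$W_t\le G_t,\qquad \overline V_t-V^{\pi_t}\le G_t,\qquad P_tW_t\le2g_t,\tag{7}$$
where the last inequality uses $\gamma P_tG_t\le g_t$ and $\gamma\ge1/2$. In particular, $\Delta_t\le g_t$ on $E_1$.

For $L\ge1$ let $\lambda_L=2\epsilon_L/H$ and $x_L=9H^2\lambda_L=18H\epsilon_L$. The *clipped pseudo-regret* at scale $L$ is
$$y_{L,t}=\Big[\rho_t(s_t)-\lambda_L(v_t+2H)-\frac{P_tW_t}{2H}\Big]_H .$$

**Lemma 6.** *On an event $E_2$ of probability at least $1-p/5$, for all $L$ and $n$,*
$$\sum_{t\le n}(g_t-x_L)_++H\sum_{t\le n}\chi_t(g_{t+1}-x_L)_+\le8H\sum_{t\le n}y_{L,t}+40H^3\iota_L .$$

*Proof.* Let $X=H-V^*$ and $U=9H^2-X^2$, so that $8H^2\le U\le9H^2$. Since $V^*(s_t)\ge\gamma P_tV^*\ge P_tV^*-1$, we have $P_tX\ge(X(s_t)-1)_+$. It follows that
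$$v_t=P_tX^2-(P_tX)^2\le P_tX^2-X(s_t)^2+2H.$$
As $2q\,P_tU\ge4H$, this gives
$$U(s_t)-(1-2q)P_tU=2q\,P_tU+P_tX^2-X(s_t)^2\ge v_t+2H.\tag{8}$$

By (7) and $\gamma+1/(2H)=1-2q$,
$$g_t\le y_{L,t}+\lambda_L(v_t+2H)+(1-2q)P_tG_t.$$
(This is trivial when $y_{L,t}=H$.) Let $h_t=(G_t-\lambda_LU)_+$ and $Z_t=h_t(s_t)$. Subtracting $\lambda_L$ times (8) gives $Z_t\le y_{L,t}+(1-2q)P_th_t$.

If $\chi_t=0$ then $h_{t+1}=h_t$, so $\mathbb E_t[(1-\chi_t)Z_{t+1}]=(1-q)P_th_t$. Since $1-2q\le(1-q)^2$,
$$Z_t\le y_{L,t}+(1-q)\,\mathbb E_t[(1-\chi_t)Z_{t+1}].$$
Apply Lemma 10 with $\tau=\iota_L$, and note that $Z_t\ge(g_t-x_L)_+$. The total failure probability is at most $\sum_Le^{-\iota_L}\le p/5$. ∎

### 5.2 Bounding the Total Clipped Pseudo-Regret

Call level $\ell$ *overdue* at step $t$ if $\det\Lambda_{\ell,t}>2\det\Sigma_{\ell,t}$. At such a step the level makes a type-II update with probability $q$. Apply Lemma 9, with $\alpha=1$ and $\tau=\iota_\ell$, to the indicators of these updates, and use Lemma 4. This gives an event $E_3$ of probability at least $1-p/5$ on which each level $\ell$ is overdue at $O(Hd\iota_\ell)$ steps.

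For the rest of this subsection assume $E_1\cap E_2\cap E_3$. Let $T^\dagger\le\infty$ be the first step during which some level $\ell$ makes its $K_\ell$-th type-I update. Put
$$\Phi_L=d^2H^3\iota_L^3\,\big(x_L^{-1}+\Gamma_L\big).$$

**Lemma 7.** *For every $L$, $\ \sum_{t\le T^\dagger}y_{L,t}=O(\Phi_L/H)$.*

*Proof.* Call a step $t\le T^\dagger$ *regular* if $t\ge2^L$ and no level $\ell\le L$ is overdue. The other steps contribute at most $H(2^L+O(LHd\iota_L))=O(\Phi_L/H)$.

Fix a regular step $t$ and a level $\ell\le L$. When line 5 last finished, test (4) failed for level $\ell$, and no value function or triple has changed since. By (5) and $\Sigma_\ell\preceq\Lambda_\ell$,
$$\|\overline w_{\ell,t}-w_{\overline V_t}\|_{\Sigma_{\ell,t}}\le4\beta_\ell,\qquad \|\underline w_{\ell,t}-w_{\underline V_t}\|_{\Sigma_{\ell,t}}\le4\beta_\ell .$$
If line 5 has not yet been run, these bounds follow from (5) at the start of the run.

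The level is not overdue, so $\Lambda_{\ell,t}\preceq2\Sigma_{\ell,t}$. At $(s_t,a_t)$ its last upper function is therefore at most $r+\gamma P_t\overline V_t+5\sqrt2\,u_{\ell,t}$. Its last lower function is at least $r+\gamma P_t\underline V_t-5\sqrt2\,u_{\ell,t}$. By (2) and the storage rule,
$$\rho_t(s_t)\le2\epsilon_L+2\max_{\ell\le L}(8u_{\ell,t}-\epsilon_\ell)_+\le\lambda_LH+16\max_{\ell\le L}u_{\ell,t}\,\mathbb I[t\in\mathcal D_\ell].\tag{9}$$

Suppose $y_{L,t}>0$. Let $\ell$ attain the last maximum and write $u=u_{\ell,t}$. Then $t\in\mathcal D_\ell$, $y_{L,t}\le16u$, and
$$16u>\lambda_L(v_t+H)+P_tW_t/(2H).$$
Thus $v_t+H<16u/\lambda_L$ and $P_tW_t<32Hu$. By (6),
$$u^2=\beta_\ell^2\kappa_{\ell,t}\sigma_{\ell,t}^2\le\beta_\ell^2\kappa_{\ell,t}\,u\,\big(16/\lambda_L+70\Gamma_\ell H^2\big).$$
Dividing by $u$, every regular step satisfies
$$y_{L,t}\le16\beta_L^2\big(16/\lambda_L+70\Gamma_LH^2\big)\sum_{\ell\le L}\kappa_{\ell,t}\,\mathbb I[t\in\mathcal D_\ell].$$
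Sum over $t$, using Lemma 4, $L\le\iota_L$ and $1/\lambda_L=9H^2/x_L$. ∎

Lemmas 6 and 7 give
$$\#\{t\le T^\dagger:g_t>2x_L\}=O\big(d^2H^3\iota_L^3(1+\Gamma_Lx_L)/x_L^2\big).\tag{10}$$
We now use this convergence bound to show that no level exhausts its type-I updates.

**Lemma 8.** *If $c_2$ is a large enough absolute constant, then $T^\dagger=\infty$.*

*Proof.* Consider a type-I update of level $\ell$. The previous triple of this level has the same matrix $\Sigma$. Use the superscripts old and new for the value functions from which the two triples were computed.

By (4) and (5), at least one of the functions $f=\overline V^{\rm old}-\overline V^{\rm new}$ and $f=\underline V^{\rm new}-\underline V^{\rm old}$ satisfies $\|w_f\|_\Sigma>\beta_\ell$. Both lie between $0$ and $W^{\rm old}-W^{\rm new}$. The regularizer contributes at most $d\le\beta_\ell^2/2$ to $\|w_f\|_\Sigma^2$. Hence
$$\sum_i\frac{\big(P_i(W^{\rm old}-W^{\rm new})\big)^2}{\sigma_{\ell,i}^2}\ge\frac{\beta_\ell^2}{2},$$
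where $i$ runs over the samples in $\Sigma$. All of them were stored before the previous triple was computed.

Fix $i$. The decrements $P_i(W^{\rm old}-W^{\rm new})$ of successive updates of level $\ell$ are nonnegative and sum to at most $P_iW_i$. Their squares thus sum to at most $(P_iW_i)^2$. So the number $k$ of type-I updates of level $\ell$ through step $T^\dagger$ satisfies
$$k\le\frac{2}{\beta_\ell^2}\sum_{i\in\mathcal D_\ell,\ i\le T^\dagger}\frac{(P_iW_i)^2}{\sigma_{\ell,i}^2}.$$
We split this sum according to $g_i$.

If $g_i\le2x_\ell$, then (7) and the storage rule give $P_iW_i\le72H\epsilon_\ell\le576Hu_{\ell,i}$. These terms sum to $O(H^2\beta_\ell^2\sum_i\kappa_{\ell,i})=O(d^2H^2\iota_\ell^2)$.

Otherwise $g_i\in(2x_L,4x_L]$ for some $L\le\ell$, and then $P_iW_i\le8x_L$. The function $x\mapsto x^2/(1+\Gamma_\ell x)$ is increasing and $\Gamma_\ell\ge\Gamma_L$. By (6),
$$\frac{(P_iW_i)^2}{\sigma_{\ell,i}^2}\le\frac{64x_L^2}{H(1+\Gamma_Lx_L)}.$$
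When we multiply by (10), the factor $1+\Gamma_Lx_L$ cancels. Each $L\le\ell$ contributes $O(d^2H^2\iota_\ell^3)$.

Altogether $k=O(dH^2\iota_\ell^3)$, with a constant independent of $c_2$. For large $c_2$ we get $k<K_\ell$ at every level, so $T^\dagger$ cannot be finite. ∎

### 5.3 Completing the Proof of Theorem 1

By Lemmas 6–8, on $E_1\cap E_2\cap E_3$ and for all $L$,
$$\sum_{t\ge1}(\Delta_t-x_L)_++H\sum_{t\ge1}\chi_t(\Delta_{t+1}-x_L)_+=O(\Phi_L).\tag{11}$$
Appendix B.3 deduces that, outside a further event of probability $2p/5$,
$$\sum_{t\ge1}(\Delta_t'-2x_L)_+=O(\Phi_L)\quad\text{for all }L.\tag{12}$$

Given $\epsilon\in(0,H]$, take the least $L$ with $3x_L\le\epsilon$. Then $x_L>\epsilon/6$ and $\iota_L=O(\iota)$. Under either definition the sample complexity is $O(\Phi_L/x_L)$, which is the claimed bound.

Up to time $T$, at most $\log_2T$ levels hold data and $\mathrm{poly}(d,H,\ln(T/p))$ triples are appended. The regressions are maintained incrementally and are recomputed only after a triple is appended. This gives the running time. ∎

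Lemma 7 at scale $L$ and Lemma 8 at level $L$ use only the levels up to $L$. For a fixed $\epsilon$ we may therefore leave all higher levels empty. Lemma 4 then gives the bounded memory and time per step stated after Theorem 1.

## References

[1] Y. Abbasi-Yadkori, D. Pál, C. Szepesvári. Improved algorithms for linear stochastic bandits. NeurIPS 2011.

[2] A. Agarwal, Y. Jin, T. Zhang. VOQL: Towards optimal regret in model-free RL with nonlinear function approximation. COLT 2023.

[3] P. Auer. Using confidence bounds for exploitation-exploration trade-offs. JMLR, 2002.

[4] M. G. Azar, R. Munos, H. J. Kappen. Minimax PAC bounds on the sample complexity of reinforcement learning with a generative model. Machine Learning, 2013.

[5] Y. Chen, J. He, Q. Gu. On the sample complexity of learning infinite-horizon discounted linear kernel MDPs. ICML 2022.

[6] C. Dann, T. Lattimore, E. Brunskill. Unifying PAC and regret: Uniform PAC bounds for episodic reinforcement learning. NeurIPS 2017.

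[7] D. Freedman. On tail probabilities for martingales. Annals of Probability, 1975.

[8] J. He, H. Zhao, D. Zhou, Q. Gu. Nearly minimax optimal reinforcement learning for linear Markov decision processes. ICML 2023.

[9] J. He, D. Zhou, Q. Gu. Uniform-PAC bounds for reinforcement learning with linear function approximation. NeurIPS 2021.

[10] C. Jin, Z. Yang, Z. Wang, M. I. Jordan. Provably efficient reinforcement learning with linear function approximation. COLT 2020.

[11] S. Kakade. On the sample complexity of reinforcement learning. PhD thesis, University College London, 2003.

[12] T. Lattimore, M. Hutter. PAC bounds for discounted MDPs. ALT 2012.

[13] L. Li, M. Littman. Reducing reinforcement learning to KWIK online regression. Annals of Mathematics and Artificial Intelligence, 2010.

[14] A. Moulin, G. Neu, L. Viano. Optimistically optimistic exploration for provably efficient infinite-horizon reinforcement and imitation learning. COLT 2025.

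[15] J. Steier. PAC guarantees for reinforcement learning: Sample complexity, coverage, and structure. arXiv:2603.01309.

[16] A. Strehl, L. Li, M. Littman. Reinforcement learning in finite MDPs: PAC analysis. JMLR, 2009.

[17] Y. Wu, J. He, Q. Gu. Uniform-PAC guarantees for model-based RL with bounded eluder dimension. UAI 2023.

[18] Z. Zhang, Y. Zhou, X. Ji. Model-free reinforcement learning: from clipped pseudo-regret to sample complexity. arXiv, June 2020.

[19] D. Zhou, Q. Gu. Computationally efficient horizon-free reinforcement learning for linear mixture MDPs. NeurIPS 2022.

[20] D. Zhou, Q. Gu, C. Szepesvári. Nearly minimax optimal reinforcement learning for linear mixture Markov decision processes. COLT 2021.

[21] D. Zhou, J. He, Q. Gu. Provably efficient reinforcement learning for discounted MDPs with feature mapping. ICML 2021.

## Appendix A: Technical Lemmas

**Lemma 9.** *Let $X_t\in[0,1]$ be $\mathcal F_{t+1}$-measurable and let $\alpha\in(0,1]$. With probability at least $1-e^{-\tau}$, for all $n$,*
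$$(1-\alpha/2)\sum_{t\le n}\mathbb E_tX_t\le\sum_{t\le n}X_t+\tau/\alpha .$$

*Proof.* By convexity, $\mathbb E_te^{-\alpha X_t}\le\exp(-(1-e^{-\alpha})\mathbb E_tX_t)$. Also $1-e^{-\alpha}\ge\alpha-\alpha^2/2$. So $\exp\sum_{t\le n}\big((\alpha-\alpha^2/2)\mathbb E_tX_t-\alpha X_t\big)$ is a supermartingale. Apply Ville's inequality. ∎

**Lemma 10.** *Let $Z_t\in[0,H]$ and $y_t\ge0$ be adapted, and let $\chi_t\in\{0,1\}$ be $\mathcal F_{t+1}$-measurable. Suppose $Z_t\le y_t+(1-q)\mathbb E_t[(1-\chi_t)Z_{t+1}]$, where $q=1/(4H)$. For $\tau\ge1$, with probability at least $1-e^{-\tau}$, for all $n$,*
$$\sum_{t\le n}Z_t+H\sum_{t\le n}\chi_tZ_{t+1}\le8H\sum_{t\le n}y_t+40H^3\tau .$$

*Proof.* Apply Lemma 9 to $(1-\chi_t)Z_{t+1}/H$ with $\alpha=q$. Since $1-q\le(1-q/2)^2$,
$$\sum_{t\le n}Z_t\le\sum_{t\le n}y_t+\Big(1-\frac q2\Big)\Big(\sum_{t\le n}Z_t+H-\sum_{t\le n}\chi_tZ_{t+1}\Big)+4H^2\tau .$$
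Rearrange and multiply by $2/q=8H$. ∎

We use Freedman's inequality [7] in the following form. Suppose a martingale starts at $0$, has increments bounded by $R$, and has total conditional variance at most $\nu$. Then it ever exceeds $\sqrt{2\nu\tau}+2R\tau$ with probability at most $e^{-\tau}$.

**Lemma 11.** *Let $\psi_i\in\mathbb R^d$ be $\mathcal F_i$-measurable with $\|\psi_i\|^2\le\mu H$, and let at most $n$ of them be nonzero. Put $A_t=\mu I+\sum_{i<t}\psi_i\psi_i^\top$. Let $\eta_i$ be $\mathcal F_{i+1}$-measurable with $\mathbb E_i\eta_i=0$ and $\|\psi_i\|_{A_i^{-1}}|\eta_i|\le R$. With probability at least $1-(1+8\sqrt{1+nH})^de^{-\tau}$, the bound*
$$\Big\|\sum_{i<t}\psi_i\eta_i\Big\|_{A_t^{-1}}\le4\sqrt{2\nu\tau}+8R\tau$$
*holds for every $t$ such that $\mathbb E_i\eta_i^2\le\nu$ for all $i<t$.*

*Proof.* For fixed $z$, consider the martingale with increments
$$\mathbb I\big[\|z\|_{A_{i+1}}\le1,\ \mathbb E_i\eta_i^2\le\nu\big]\,z^\top\psi_i\,\eta_i .$$
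The indicator is $\mathcal F_i$-measurable. The increments are bounded by $R$, and the total variance is at most $\nu$. Apply Freedman's inequality to every $z$ in a Euclidean net of the ball of radius $\mu^{-1/2}$, at resolution $1/(4\sqrt{\mu(1+nH)})$. Such a net exists with at most $(1+8\sqrt{1+nH})^d$ points.

Let $S=\sum_{i<t}\psi_i\eta_i\ne0$. Some net point $z$ is within $1/4$ of $A_t^{-1}S/(2\|S\|_{A_t^{-1}})$ in the $A_t$-norm. For this $z$, all indicators with $i<t$ equal one, and $z^\top S\ge\|S\|_{A_t^{-1}}/4$. ∎

## Appendix B: Proofs Deferred from Section 5

Each of $c_1,c_2,d,H,2^\ell,\iota_\ell$ is at most $2^{\iota_\ell}$. A fixed polynomial in them therefore has logarithm $O(\iota_\ell)$, with a constant independent of $c_0,c_1,c_2$.

### B.1 Proof of Lemma 4

Drop the index $\ell$. We always have $u_t\le\beta H$, so (3) gives
$$\max\{H,\Gamma Hu_t\}\le\sigma_t^2\le4\Gamma\beta H^2.\tag{13}$$
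Every stored sample thus has $\kappa_{\min}\le\kappa_t\le1$, where $\kappa_{\min}=\epsilon_\ell^2/(256\Gamma\beta^3H^2)$.

Storing a sample multiplies $\det\Lambda$ by $1+\kappa_t$. After $n$ samples,
$$n\kappa_{\min}\le\sum_t\kappa_t\le2\ln\det(H^2\Lambda)\le2d\ln(1+nH/d)\le2\sqrt{ndH}.$$
So $n\le n_\ell:=4dH/\kappa_{\min}^2$, and hence $\ln\det(H^2\Lambda)=O(d\iota_\ell)$. This bounds the sum of the leverages. It also bounds the number of type-II updates, each of which at least doubles $\det\Sigma$. ∎

### B.2 Proof of Proposition 5

**A net for all value functions.** By (2), the first $L$ levels determine $\overline V$ and $\underline V$ up to $\epsilon_L$. On every run, level $j$ has $K_j+O(d\iota_j)$ triples and $O(d\iota_j)$ distinct matrices. Its vectors have norm at most $H^2n_j$, and $\|\beta_j^2\Sigma^{-1}\|\le\beta_j^2H^2$.

Round the entries of the vectors to precision $\epsilon_L/(2d)$, and those of $\beta_j^2\Sigma^{-1}$ to precision $\epsilon_L^2/(4d)$. Take positive parts under square roots. Each upper or lower function then changes by at most $\epsilon_L$. Each entry, and the index of each triple's matrix, takes $O(\iota_L)$ bits.

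Maxima, minima and the map $x\mapsto x^2/(2H)$ on $[0,H]$ are 1-Lipschitz. So there is a deterministic set $\mathcal N_L$ of $[0,H]$-valued functions that approximates every possible $\overline V$, $\underline V$ and $\overline V^2/(2H)$ uniformly within $2\epsilon_L$, and
$$\ln|\mathcal N_L|=O\big(c_2d^2(d+H^2)\iota_L^5\big).$$

**The event $E_1$.** Fix $\ell$. Choose $L=O(\iota_\ell)$ with $\xi:=2\epsilon_L\le\min\{n_\ell^{-1/2},\Gamma_\ell^{-1/2}\}$. Then $\ln|\mathcal N_L|=O(\Gamma_\ell d\iota_\ell)$.

For a function $g$ with $\|g\|_\infty\le H$ and a step $i\in\mathcal D_\ell$, put
$$\psi_i=\phi_i/\sigma_{\ell,i},\qquad \eta_i=(g(s_{i+1})-P_ig)/\sigma_{\ell,i}.$$
Set both to zero at unstored steps, and let $S(g)=\sum_i\psi_i\eta_i$. The storage decision and the weight are $\mathcal F_i$-measurable. By (13), Lemma 11 applies with $\mu=H^{-2}$ and $R=2/(\beta_\ell\Gamma_\ell)$. We use it for two families of functions:

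- the two *references* $V^*$ and $(V^*)^2/(2H)$, with $\nu=1$ and $\tau=O(d\iota_\ell)$;
- all differences between an element of $\mathcal N_L$ and a reference, with $\nu=2/\Gamma_\ell$ and $\tau=O(\Gamma_\ell d\iota_\ell)$.

The values of $\tau$ can be chosen so that the total failure probability is at most $e^{-\iota_\ell}$. In both cases the resulting bound on $\|S(g)\|_{\Lambda_\ell^{-1}}$ is $O(\sqrt{d\iota_\ell})$, with a constant independent of $c_0,c_1,c_2$. Let $E_1$ be the intersection of these events over all $\ell$.

**The induction.** Assume $E_1$. We use induction over the operations of the algorithm, each of which stores a sample or appends a triple. Suppose that every upper function so far is at least $Q^*$, every lower function is at most $Q^*$, and every stored weight satisfies (6). This is true initially. Since $\epsilon_\ell\to0$, formula (1) gives $\underline Q\le Q^*\le\overline Q$.

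*The bound (5) holds.* Let $f$ be one of the three current functions, $f^*$ its reference, and $f'\in\mathcal N_L$ its approximation. For every stored $i$ we have $\mathbb V_i(f^*)\le v_i\le\sigma_{\ell,i}^2$. By monotonicity $|f-f^*|\le W\le W_i$, so
$$\mathbb V_i(f'-f^*)\le2HP_iW_i+2\xi^2\le2\sigma_{\ell,i}^2/\Gamma_\ell .$$
Both variance conditions are met. Also, $\|\sum_i\psi_i\eta_i\|_{\Lambda_\ell^{-1}}\le(\sum_i\eta_i^2)^{1/2}$ for any numbers $\eta_i$, so $\|S(f-f')\|_{\Lambda_\ell^{-1}}\le2\xi\sqrt{n_\ell}\le2$. Now
$$\hat w_\ell(f)-w_f=\Lambda_\ell^{-1}\big(S(f^*)+S(f'-f^*)+S(f-f')-H^{-2}w_f\big).$$
Its $\Lambda_\ell$-norm is at most $O(\sqrt{d\iota_\ell})+2+\sqrt d$. We fix $c_1$ so that this is at most $\beta_\ell$.

*A new triple is valid.* Its matrix satisfies $\Sigma\preceq\Lambda_\ell$. By (5), its upper function is at least $r+\gamma P\overline V\ge Q^*$, and its lower function is at most $r+\gamma P\underline V\le Q^*$.

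*A new weight satisfies (6).* Write $u=u_{\ell,t}$. By (5),
$$|\hat v-\mathbb V_t(\overline V_t)|\le4Hu,\qquad P_tW_t\le[\hat PW_t+2u]_H\le P_tW_t+4u.$$
Both $P_t\overline V_t^2-P_t(V^*)^2$ and $(P_t\overline V_t)^2-(P_tV^*)^2$ lie in $[0,2HP_tW_t]$. Hence
$$|\mathbb V_t(\overline V_t)-v_t|\le2HP_tW_t.\tag{14}$$
Substituting these bounds in (3) and using $\Gamma_\ell\ge4$ gives (6). ∎

### B.3 Proof of (12)

Let $\delta_t=V^*-V^{\pi_t}\ge0$ and $b_t=V^*(s_t)-Q^*(s_t,a_t)$. Then
$$\Delta_t=b_t+\gamma P_t\delta_t,\qquad \Delta_t'=b_t+\gamma\mathbb E_t\Delta_{t+1}'.$$
If $\chi_t=0$ then $\delta_t(s_{t+1})=\Delta_{t+1}$. So $Y_t=\Delta_t'-\Delta_t$ satisfies $Y_t\le\gamma\mathbb E_t[Y_{t+1}+\chi_t\Delta_{t+1}]$. Since $\mathbb E_t\chi_t=q\le1-\gamma$,
$$(Y_t-x_L)_+\le y_t'+(1-q)\mathbb E_t(Y_{t+1}-x_L)_+,\quad\text{where } y_t'=\mathbb E_t[\chi_t(\Delta_{t+1}-x_L)_+].$$

Lemma 10, with its indicators set to zero, gives $\sum_t(Y_t-x_L)_+\le8H\sum_ty_t'+40H^3\iota_L$. Lemma 9 gives $\sum_ty_t'\le2\sum_t\chi_t(\Delta_{t+1}-x_L)_++2H\iota_L$. Over all $L$, these bounds fail with probability at most $2p/5$.

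Finally, $(\Delta_t'-2x_L)_+\le(Y_t-x_L)_++(\Delta_t-x_L)_+$, so (11) implies (12). ∎

## Appendix C: Linear Mixture MDPs

In this model each regression target is fixed before the next state is drawn. We therefore need no net, lower functions or type-I updates.

**The algorithm.** Keep $\epsilon_\ell,\iota_\ell,\beta_\ell,q$, with $c_1$ large enough, and set $\Gamma_\ell=4$. Level $\ell$ maintains a weighted ridge estimate $\hat\theta_\ell$ with design matrix $\Lambda_\ell$, initially $I$. It also has a frozen pair $(\theta_\ell,\Sigma_\ell)$, initially $(0,I)$.

Let $\Theta$ be the set of $\theta$ with $\|\theta\|\le\sqrt d$ that define a transition kernel. Let
$$\mathcal C=\{\theta\in\Theta:\|\theta-\theta_\ell\|_{\Sigma_\ell}\le\beta_\ell\text{ for all }\ell\},$$
replaced by $\Theta$ if it is empty. As in [21], the policy is greedy for the solution of
$$\overline Q=r+\gamma\sup_{\theta\in\mathcal C}\phi_{\overline V}^\top\theta,\qquad\overline V=\max_a\overline Q .$$
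This equation is a contraction, and its solution lies in $[0,H]$.

At step $t$, each level $\ell\le\log_2t$ chooses $f\in\{\overline V,\overline V^2/(2H)\}$ to maximize $\beta_\ell\|\phi_f(s_t,a_t)\|_{\Lambda_\ell^{-1}}$. Call the maximum $u_{\ell,t}$. If $8u_{\ell,t}>\epsilon_\ell$, the level stores the example $(\phi_f(s_t,a_t),f(s_{t+1}))$ with
$$\sigma_{\ell,t}^2=H+\hat v+4Hu_{\ell,t}.$$
Here $\hat v$ is as in (3), with $\hat Pg=\phi_g(s_t,a_t)^\top\hat\theta_\ell$. If $\chi_t=1$, every level with $\det\Lambda_\ell>2\det\Sigma_\ell$ sets $(\theta_\ell,\Sigma_\ell)=(\hat\theta_\ell,\Lambda_\ell)$, and $\overline Q$ is recomputed.

**Proof of Theorem 2.** Inequality (13) still holds. So does Lemma 4, with $\det\Lambda$ in place of $\det(H^2\Lambda)$.

Apply Lemma 11 to each level with $\mu=1$, $\nu=1$, $R=1/(4\beta_\ell)$ and $\tau=O(d\iota_\ell)$. As long as $\|\hat\theta_\ell-\theta^*\|_{\Lambda_\ell}\le\beta_\ell$, we have $|\hat v-\mathbb V_t(\overline V_t)|\le4Hu_{\ell,t}$. The next stored example then has variance at most $\mathbb V_t(\overline V_t)\le\sigma_{\ell,t}^2$, so Lemma 11 extends the confidence bound by one step. By induction, with probability at least $1-p/5$, the bound holds at all times and levels. Call this event $E_1$. On it, $\theta^*\in\mathcal C$ and $\overline V_t\ge V^*$.

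Redefine $W_t=\overline V_t-V^*$, and keep only the first term of $\rho_t$. Then (7) holds because $W_t\le\overline V_t-V^{\pi_t}$, so Lemma 6 is unchanged. The upper bound in (6) follows from (14). At a regular step,
$$\rho_t(s_t)\le2\beta_L\|\phi_{\overline V_t}(s_t,a_t)\|_{\Sigma_{L,t}^{-1}}\le3u_{L,t},$$
which implies (9).

These facts, Lemma 4 and the event $E_3$ are all that the proof of Lemma 7 needs. That lemma therefore holds with $T^\dagger=\infty$. Section 5.3 now gives the sample complexity $O(d^2H^3\iota^3(\epsilon^{-2}+\epsilon^{-1}))$ under both definitions. ∎

## Appendix D: Proof of Theorem 3

**The instances.** Let $k=d-2$, $\delta=1/(2H)$ and $\zeta=120\epsilon/(kH^2)$. For small $c$ we have $k\zeta\le\delta/2$. The states are $0$ and $1$, the initial state is $0$, and $r(s,a)=s$. The actions are $a\in\{\pm1\}^k$. For an unknown $\theta\in\{\pm1\}^k$,
$$P(1\mid0,a)=\delta+\zeta\theta^\top a,\qquad P(0\mid1,a)=\delta .$$

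Let $P^0$ be the kernel obtained with $\zeta=0$, and write $f_*=f(1)-f(0)$. Definition 2 holds with
$$\phi(0,a)=\Big(\tfrac1{\sqrt2},\,0,\,\tfrac a{\sqrt{2k}}\Big),\quad\phi(1,a)=(0,1,0),\quad w_f=\big(\sqrt2P_0^0f,\ P_1^0f,\ \sqrt{2k}\,\zeta f_*\theta\big).$$
Definition 3 holds with
$$\phi_f(s,a)=\Big(\tfrac{P_s^0f}{\sqrt2},\,0,\,\tfrac{\mathbb I[s=0]f_*a}{\sqrt{8k}}\Big),\qquad\theta^*=\big(\sqrt2,\,0,\,\sqrt{8k}\,\zeta\theta\big).$$

**The losses.** If $\pi$ leaves state $0$ with probability $m\in[\delta/2,3\delta/2]$, then
$$V^\pi(1)-V^\pi(0)=\frac1{1-\gamma+\gamma(m+\delta)}\in[4H/9,\,H].$$
So the optimal action at state $0$ is $\theta$. An action at Hamming distance $j$ from $\theta$ has gap $V^*(0)-Q^*(0,a)\in[\frac49H\zeta j,\ 2H\zeta j]$. All gaps at state $1$ are zero.

Both $\Delta_t$ and $\Delta_t'$ are expected discounted sums of gaps, so both lie in $[0,240\epsilon]$. From either state, the discounted time that $\pi$ spends at state $0$ is at least
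$$H-V^\pi(1)=H\gamma\delta\,\big(V^\pi(1)-V^\pi(0)\big)\ge H/9 .$$
If $j_t$ is the distance of $\pi_t(0)$ from $\theta$, it follows that $\Delta_t\ge\frac4{81}H^2\zeta j_t$.

**Indistinguishability.** Let $n=\lfloor1/(650H\zeta^2)\rfloor$. For small $c$ we have $n\ge H$ and $n=\Theta(d^2H^3/\epsilon^2)$.

Flipping one coordinate of $\theta$ changes a transition probability by $2\zeta$. The KL divergence per step is then at most $4\zeta^2/(m(1-m))\le26H\zeta^2$. By Pinsker's inequality, the two laws of the first $2n$ steps are within total variation distance $1/5$.

Moreover, $p_t=\Pr[s_t=0]$ satisfies $p_{t+1}\ge\delta+(1-5\delta/2)p_t$. Hence $p_t\ge2/5$ for all $t$.

Draw $\theta$ uniformly, and pair the instances that differ in one coordinate. For $t\le2n$ this gives
$$\mathbb E\,j_t\ge2k/5,\qquad \mathbb E\big[j_t\,\mathbb I[s_t=0]\big]\ge k/10 .$$
Since $\sum_{i<n}\gamma^i\ge H/2$, for $t\le n$ we obtain
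$$\mathbb E\Delta_t\ge\tfrac8{405}k\zeta H^2\ge2\epsilon,\qquad\mathbb E\Delta_t'\ge\tfrac1{45}k\zeta H^2\ge2\epsilon .$$

Under either definition, each of the first $n$ steps is thus a mistake with probability at least $1/240$. With probability at least $1/480$, at least $n/480$ of them are mistakes. The same then holds for some fixed $\theta$. ∎
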